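# On the Power of Finite-Memory Random Walks for Constraint Satisfaction

Claude

*Autonomous unpublished manuscript*

## Abstract

Papadimitriou's algorithm for 2-SAT and Kumar's algorithms for connected row-convex (CRC) and restricted disjunctive temporal constraints share one loop: take any violated constraint, and change its variables at random. We determine which finite constraint languages over finite domains can be solved by this loop. We let each variable carry a constant number of auxiliary bits, let the algorithm choose the initial states, and let its probabilities depend on the number $n$ of variables. The answer is exactly the languages of *bounded width*, that is, those decided by local consistency. For each such language, we give a walk that solves every satisfiable instance within $O(n^3)$ steps with probability at least $1/2$, however the violated constraints are selected. For every other language, we give satisfiable instances on which every such walk needs $2^{\Omega(n)}$ steps under some adversarial selection. The lower bound is unconditional. As a consequence, a finite-domain language of binary constraints that includes all unary constraints is either NP-complete or solved by a polynomial-time random walk of this kind.

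## Introduction

Local consistency and local search are two basic tools for constraint satisfaction problems (CSPs). The first derives and stores implied constraints. The second keeps one assignment and repairs it. The reach of local consistency is known exactly (see (Feder and Vardi 1998) and (Barto and Kozik 2014)). In this paper, we prove a corresponding characterization for repair by random walks.

Our starting point is (Kumar 2005), which solves restricted disjunctive temporal problems (DTPs) by reducing them to CRC constraints. It then shows that path-consistency, the usual algorithm for CRC constraints, can be replaced by a random walk like that of (Papadimitriou 1991). The walk needs very little memory, and it may repair *any* violated constraint. The same argument was extended to a class of tree convex constraints (see (Kumar 2006)) and to distributed solving (see (Kumar *et al.* 2014)). Each of these results uses the geometry of a particular class. We ask whether a walk can replace local consistency in general, and whether it can ever do more.

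A *language* $\Gamma$ is a finite set of relations on a finite domain $D$. An instance is a set of constraints $R(x_1,\dots,x_k)$ with $R\in\Gamma$. We take the variables of a constraint to be distinct. To lose no generality, we assume that $\Gamma$ is closed under identifying coordinates. The language has *bounded width* if some fixed level of local consistency refutes all of its unsatisfiable instances.

**Definition 1** (*repair walks*): A *repair walk* with $K$ states consists of:

- a set $\Sigma$ of $K$ states, and a map $h:\Sigma\to D$ giving the value of each state;
- an initial distribution on $\Sigma$;
- a distribution on $\Sigma^k$ for each $k$-ary $R\in\Gamma$ and each $(\sigma_1,\dots,\sigma_k)\in\Sigma^k$ with $(h(\sigma_1),\dots,h(\sigma_k))\notin R$.

The variables draw their initial states independently. While the current values violate some constraint, a *selection policy* picks a violated constraint, and the states of its variables are redrawn from the corresponding distribution. This is one *repair*. The walk may depend on $\Gamma$ and on the number $n$ of variables, but not otherwise on the instance. The policy may be randomized, and may use the instance and the entire past.

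The walks of (Papadimitriou 1991) and (Schöning 1999), and Kumar's walk for CRC constraints, have $\Sigma=D$.

**Theorem 1:** Let $\Gamma$ be a language.

**(a)** If $\Gamma$ has bounded width, then for every $n$ there is a repair walk with $O(1)$ states that, on every satisfiable instance with $n$ variables and under every selection policy, finds a solution within $O(n^3)$ repairs with probability at least $1/2$. The constants depend only on $\Gamma$. Each repair changes at most one variable, and only one parameter of the walk depends on $n$.

**(b)** Otherwise, there are positive constants $\gamma,b,n_0$ and satisfiable instances $I_n$ with $n$ variables with the following property. For every repair walk with $K$ states and every $n\ge n_0K^{b+1}$, there is a selection policy under which the probability of solving $I_n$ within $\exp(\gamma n/K^b)$ repairs is at most $\exp(-2\gamma n/K^b)$.

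With constant memory per variable, there is thus nothing between cubic and exponential time. Part (a) goes beyond the earlier classes: it covers, for example, every language closed under a near-unanimity or a 2-semilattice operation. Part (b) applies to linear equations over finite fields, although these are tractable.

Three earlier results are close in subject. Randomized clause-learning solvers refute instances of bounded width languages in expected polynomial time, but they store derived constraints (see (Jeavons and Petke 2012)). Deterministic anonymous distributed algorithms solve exactly the languages with symmetric polymorphisms of all arities, a smaller class that excludes 2-SAT (see (Butti and Dalmau 2021)). Random walks also give exponential-time algorithms for certain relaxations of integer programs (see (Brakensiek and Guruswami 2019)).

We borrow several ideas. Using weights that cannot decrease under propagation to obtain consistency comes from (Barto and Kozik 2016). Using Ramsey's theorem to make a solution of a consistent instance uniform comes from (Jovanović *et al.* 2016). Boolean variables attached to pairs of subsets of a domain also appear in the property tester of (Yoshida 2026).

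## Local Consistency Revisited

In this section, we state the two known results on which the proof of Theorem 1 rests.

A *polymorphism* of $\Gamma$ is an operation on $D$ that, applied coordinatewise, preserves every relation of $\Gamma$. It is *idempotent* if $f(a,\dots,a)=a$ for all $a$. We call a relation *invariant* if all idempotent polymorphisms preserve it. The language is a *core* if all its unary polymorphisms are bijections.

A *step* in an instance consists of a constraint $R(x_1,\dots,x_k)$ and two positions $i,i'$, and leads from $x_i$ to $x_{i'}$. It sends a set $B$ of values to $\{r_{i'}:r\in R,\ r_i\in B\}$. A *path* $p$ is a sequence of consecutive steps, and $B+p$ is the result of applying them to $B$ in order. We write $p+q$ for concatenation, and $jp$ for $j$ repetitions. An instance with nonempty domains $A_x$ is *arc-consistent* if every constraint projects onto $A_x$ at each of its variables $x$.

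**Lemma 1:** Let $\Gamma$ be a core of bounded width. Consider a finite arc-consistent instance whose domains and relations are invariant. Suppose that for every variable $x$, every $a\in A_x$, and all paths $p,q$ from $x$ to $x$, there is a $j$ with $a\in\{a\}+j(p+q)+p$. Then the instance has a solution.

**Proof:** The idempotent polymorphisms generate a congruence meet-semidistributive variety (see (Larose and Zádori 2007)). The statement is then Theorem A.2 of (Kozik 2016).

**Lemma 2:** Suppose that $\Gamma$ does not have bounded width, and let $\ell$ be at least its maximum arity. Then there is an unsatisfiable instance $J$ that has rational probability distributions $\pi_X$ on $D^X$, one for each set $X$ of at most $\ell$ variables, such that:

- $\pi_X$ is the marginal of $\pi_{X'}$ whenever $X\subseteq X'$;
- the distribution on the variables of any constraint is supported on tuples that satisfy it.

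**Proof:** These distributions form a feasible point of the level-$\ell$ Sherali–Adams relaxation. By Theorem 3.3 of (Thapper and Živný 2017), this relaxation is not exact for $\Gamma$.

## A Polynomial-time Walk for Bounded Width

In this section, we prove Theorem 1(a). We may assume that $\Gamma$ is a core. Otherwise, we restrict all relations to a smallest image of a unary polymorphism. This preserves satisfiability and bounded width, and a walk for the restricted language is also a walk for $\Gamma$. Let $d=|D|$.

### Preferences and Conflicts

The state of a variable is a pair $(S,\prec)$. Here, $S\subseteq D$ is a nonempty set of values that are still allowed, and $\prec$ is a tournament on the subsets of $D$. That is, for distinct subsets $B,B'$, exactly one of $B\prec B'$ and $B'\prec B$ holds. We require $B\prec B'$ whenever $B\subsetneq B'$, but we do not require transitivity. A *preference* $B\prec B'$ can be read as a guess that $B'$ is more likely than $B$ to contain the right value. A state takes at most $d+4^d$ bits.

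**Definition 2** (*comparison graphs and conflicts*): Consider a $k$-ary $R\in\Gamma$ and states $(S_i,\prec_i)$ for $1\le i\le k$. Let $R'=R\cap(S_1\times\dots\times S_k)$. The *comparison graph* has a node $(i,B)$ for every $i$ and every $B\subseteq S_i$, and two kinds of arcs:

- a *preference arc* $(i,B)\to(i,B')$ whenever $B\prec_i B'$;
- an *implication arc* $(i,B)\to(i',B')$ whenever every $r\in R'$ with $r_i\in B$ has $r_{i'}\in B'$ (we allow $i=i'$).

A *conflict* is a directed cycle that contains a preference arc.

Lemma 5 below provides a value map $h$ under which every violated constraint has a conflict. We fix one conflict in advance for each relation and each violating tuple of states. Figure 1 shows the walk.

> **ALGORITHM:** SOLVE-BW-RAND
> **INPUT:** An instance over $\Gamma$ with $n$ variables.
> **OUTPUT:** A solution, if the loop ends.
>
> (1) Set $L=4^dn$ and $\varepsilon=1/(8L^2)$.
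>
> (2) Give every variable the state $(D,\prec_0)$, for a fixed admissible tournament $\prec_0$.
>
> (3) While the values given by $h$ violate some constraint:
>
> - (a) Take any violated constraint, and its fixed conflict.
> - (b) Choose a preference arc $(i,B)\to(i,B')$ of the conflict uniformly at random.
> - (c) If $B\not\subseteq B'$, reverse this preference in $\prec_i$.
> - (d) Toss a coin with heads probability $\varepsilon$. On heads, if $|S_i|>1$, delete one element of $B\,\triangle\,B'$ from $S_i$.
>
> (4) RETURN the current values.
>
> **END ALGORITHM**

*Figure 1: The repair walk for a language of bounded width.*

As an example, consider the clause $x_1\vee x_2$ when both variables have $S=\{0,1\}$ and $\{1\}\prec\{0\}$. The cycle

$$(1,\{0\})\to(2,\{1\})\to(2,\{0\})\to(1,\{1\})\to(1,\{0\})$$

is a conflict with two preference arcs. Reversing one of them at random is Papadimitriou's flip.

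Relative to a value $a$, we call a preference $B\prec B'$ *wrong* if $a\in B\setminus B'$, *right* if $a\in B'\setminus B$, and *neutral* otherwise. The next Lemma plays the role of the "two directions" property of CRC constraints in (Kumar 2005).

**Lemma 3:** Let $r\in R'$, and judge the preferences at position $i$ relative to $r_i$. Then every conflict has at least as many wrong preference arcs as right ones.

**Proof:** Label the node $(i,B)$ with 1 if $r_i\in B$, and with 0 otherwise. Around a cycle, the label falls as often as it rises. It never falls along an implication arc, so every fall is a wrong preference arc. Every right preference arc is a rise.

### Reading Values from Preferences

We now construct $h$. Conflict-free constraints can be ranked one at a time, but their rankings need not agree at shared variables. We therefore first solve an auxiliary instance in which the ranks do agree, and then remove the dependence on the ranks.

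Fix an integer $M$. A *ranking* is a pair $(S,c)$, where $S\subseteq D$ is nonempty, $c:2^S\to\{1,\dots,M\}$ is injective, and $c(B)<c(B')$ whenever $B\subsetneq B'$. Its *type* consists of $S$ and the linear order that $c$ induces on $2^S$. A ranking is determined by its type and the range of $c$.

Call a tuple of rankings $(S_1,c_1),\dots,(S_k,c_k)$ *compatible with $R$* if $c_i(B)\le c_{i'}(B')$ for every implication arc $(i,B)\to(i',B')$. These arcs depend only on $R$ and the sets $S_i$.

**Lemma 4:** For every $M$, there is a map $g$ from rankings to $D$ that sends every tuple compatible with a relation $R\in\Gamma$ to a tuple of $R$.

**Proof:** Build an instance with one variable, of domain $S$, for each ranking $(S,c)$. For every $R$ and every tuple compatible with it, impose the constraint $R'=R\cap\prod_iS_i$. If a ranking occurs more than once in a tuple, use copies of its variable, joined to it by equality constraints on $S$.

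The instance is arc-consistent. Indeed, if $a\in S_i$ had no support in $R'$, then $(i,\{a\})\to(i,\emptyset)$ would be an implication arc. This would give $c_i(\{a\})\le c_i(\emptyset)$, which is impossible.

Each step sends a set along an implication arc or through an equality, so it does not decrease the rank. Hence, for a path $p$ from a variable $(S,c)$ to itself,

$$c(B+p)\ge c(B)\quad\text{for all }B\subseteq S.\tag{1}$$

Let $p,q$ be two such paths, and let $a\in S$. The sets

$$\{a\},\quad\{a\}+p,\quad\{a\}+p+q,\quad\{a\}+p+q+p,\quad\dots$$

have nondecreasing ranks. Since $c$ is injective, they are eventually equal to one set $F$, and $F+p=F+q=F$. Propagation distributes over unions, so for large $j$ we have $(F\cup\{a\})+j(p+q)=F$. By (1), $c(F)\ge c(F\cup\{a\})$, which forces $a\in F$. Thus $a\in\{a\}+j(p+q)+p$ for all large $j$.

Now replace every domain and relation by its closure under the idempotent polymorphisms. Closure commutes with projection, so the new instance is arc-consistent. Given $p$ and $q$, choose one $j$ that works for all $a\in S$. In the new instance, the relation $\{(a,a'):a'\in\{a\}+j(p+q)+p\}$ is invariant. It contains $(a,a)$ for every $a\in S$, and hence for every $a$ in the closure of $S$.

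By Lemma 1, the new instance has a solution $g$. The closure of $R'$ lies in $R$, and the closure of an equality is an equality, so $g$ is as required.

**Lemma 5:** There is a map $h$ from states to $D$ such that, whenever the comparison graph of $R\in\Gamma$ and $\sigma_1,\dots,\sigma_k$ has no conflict, $(h(\sigma_1),\dots,h(\sigma_k))\in R$.

**Proof:** Let $k^*$ be the maximum arity in $\Gamma$. For each type with first component $S$, the map $g$ of Lemma 4 colors the $2^{|S|}$-element subsets of $\{1,\dots,M\}$ with $d$ colors. The number of types depends only on $d$. By Ramsey's theorem, if $M$ is large enough, there is a set $H\subseteq\{1,\dots,M\}$ of size $k^*2^d$ on which all these colorings are constant. So, among rankings with range in $H$, the value of $g$ depends only on the type.

If $\prec$ is a linear order on $2^S$, let $h(S,\prec)$ be this common value for the corresponding type. Define $h$ arbitrarily on other states.

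Consider a comparison graph without conflicts. It has at most $|H|$ nodes. Number its strongly connected components in topological order by distinct elements of $H$, and let $c_i(B)$ be the number of the component of $(i,B)$. No arc decreases this number. Every preference arc increases it, because no preference arc lies on a cycle.

Therefore, $\prec_i$ is linear on $2^{S_i}$, and $(S_i,c_i)$ is a ranking of that type with range in $H$. These rankings are compatible with $R$, and $h(\sigma_i)=g(S_i,c_i)$. Lemma 4 completes the proof.

The condition in Lemma 5 is finite, so a suitable table $h$ can be found once for $\Gamma$ by exhaustive search.

### Counting the Repairs

Fix a satisfiable instance, a solution $s$, and a selection policy. Judge the preferences of each variable $x$ relative to $s(x)$.

Call a repair *exposed* if the preference chosen in step (3b) is not neutral. An *accident* is an exposed repair in which the coin shows heads. Let $\tau$ be the number of repairs up to the end of the loop, or up to and including the first accident, whichever comes first.

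In a neutral repair of a variable $x$, the set $B\,\triangle\,B'$ does not contain $s(x)$. Hence, at the start of each of the first $\tau$ repairs, $s(x)\in S_x$ for every $x$, and Lemma 3 applies to $s$.

**Lemma 6:** The expected number of exposed repairs among the first $\tau$ is at most $2L^2$.

**Proof:** Let $\Psi$ be $L$ minus the total number of wrong preferences. We count preferences over all variables and all pairs of subsets of $D$, so deletions do not affect $\Psi$, and $0\le\Psi\le L$.

Consider one of the first $\tau$ repairs, and condition on the past and on the selected constraint. Let $w$ and $\rho$ be the probabilities of choosing a wrong and a right preference. By Lemma 3, $w\ge\rho$.

A wrong preference has $B\not\subseteq B'$, so it is reversed, and $\Psi$ grows by 1. A right preference lowers $\Psi$ by at most 1. A neutral one leaves $\Psi$ unchanged. The expected increase of $\Psi^2$ is therefore at least

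$$w(2\Psi+1)-2\rho\Psi\ \ge\ w\ \ge\ (w+\rho)/2.$$

The right side is half the probability that the repair is exposed. Sum over the first $\min(\tau,T)$ repairs, use $0\le\Psi^2\le L^2$, and let $T\to\infty$.

**Lemma 7:** With probability at least $1/2$, SOLVE-BW-RAND finds a solution within $32\,d\,16^d\,n^3$ repairs.

**Proof:** The coin is independent of the past and of the chosen preference. By Lemma 6, the probability of an accident is at most $2L^2\varepsilon=1/4$.

Consider a neutral repair among the first $\tau$ in which the coin shows heads. The set $S_x$ contains both $s(x)$ and the nonempty set $B\,\triangle\,B'$, which avoids $s(x)$. So a value is deleted. This happens at most $n(d-1)$ times, and hence the first $\tau$ repairs contain at most $n(d-1)+1\le nd$ heads.

It follows that $\varepsilon\,\mathbb E[\tau]\le nd$. By Markov's inequality, $\tau>4nd/\varepsilon$ with probability at most $1/4$. With probability at least $1/2$, then, there is no accident and the loop ends within $4nd/\varepsilon=32\,d\,16^dn^3$ repairs.

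This proves Theorem 1(a). Restarting after the number of repairs in Lemma 7 gives $O(n^3)$ expected repairs in total. With the lists of violated constraints used in (Kumar 2005), a repair takes time proportional to the degree of the changed variable.

## An Exponential Lower Bound Beyond Bounded Width

In this section, we prove Theorem 1(b). The policy makes the walk behave as if it were running on many copies of an unsatisfiable instance. The difficulty is to keep this up for exponentially long on an instance that does have a solution.

### The Instances

Apply Lemma 2 with $\ell$ equal to twice the maximum arity. Let $V$ be the set of variables of $J$, and let $d=|D|$. Write $\mu(v,a)$ for the probability under $\pi$ that $v$ has value $a$. Write $\mu(C,r)$ for the probability that the variables of a constraint $C$ have the tuple $r$.

The pairs $(v,a)$ and $(C,r)$ of positive probability are called *coordinates*. Let $u$ be their number, and let $\delta$ be the least of their probabilities.

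A real vector $z$ indexed by the coordinates is *consistent of mass $m$* if $\sum_a z(v,a)=m$ for every $v$, and

$$z(v_i,a)=\sum_{r:\,r_i=a}z(C,r)$$

for every constraint $C=R(v_1,\dots,v_k)$, every $i$, and every coordinate $(v_i,a)$. Its entries may be negative. The vector $\mu$ is consistent of mass 1.

For a coordinate $(C,r)$, define $\mu^{C,r}$ in the same way as $\mu$, but conditioned on the variables of $C$ having the tuple $r$. This is well defined, because any two constraints together have at most $\ell$ variables. The vector $\mu^{C,r}$ is consistent of mass 1, its entries lie in $[0,1]$, and $\mu^{C,r}(C,\cdot)$ is the indicator of $r$.

The instance $I_n$ has a group $G(v,a)$ of $m=\lfloor n/(d|V|)\rfloor$ variables for each coordinate $(v,a)$. Its remaining variables are unconstrained. For each coordinate $(C,r)$ with $C=R(v_1,\dots,v_k)$, it contains all the constraints

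$$R(x_1,\dots,x_k)\quad\text{with }x_i\in G(v_i,r_i).$$

Giving the value $a$ to every member of $G(v,a)$ satisfies $I_n$.

### The Selection Policy

Fix a walk with $K$ states. Let $N$ be the largest integer at most $m/(2K)$ for which $N\mu$ is integral. Set

$$Q=K^{|V|},\qquad\theta=\frac{\delta N}{2Q^2},\qquad b=4|V|+1.$$

Assume $n\ge n_0K^{b+1}$. For a sufficiently large constant $n_0$, we have

$$m\ge\frac{n}{2d|V|},\qquad N\ge\frac{n}{8d|V|K},\qquad N\ge 2Q.\tag{2}$$

Some state $\sigma_0$ has initial probability at least $1/K$. By Chernoff's bound, every group starts with at least $m/(2K)$ variables in state $\sigma_0$, except with probability at most $d|V|e^{-m/(8K)}$. Assume that this is so. Declare exactly $N\mu(v,a)$ of these variables in $G(v,a)$ to be *active*.

A *configuration* is a map $\kappa:V\to\Sigma$. There are $Q$ configurations. For each $\kappa$, the policy keeps an integer $N_\kappa\ge0$ and a consistent vector $Z_\kappa$ of mass $N_\kappa$. Initially, the constant configuration $\sigma_0$ has $N_\kappa=N$ and $Z_\kappa=N\mu$, and all the others have zero. The policy maintains $\sum_\kappa N_\kappa=N$ and the identity

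$$\#\{\text{active variables of }G(v,a)\text{ in state }\sigma\}=\sum_{\kappa:\,\kappa(v)=\sigma}Z_\kappa(v,a).\tag{3}$$

Let $Y_\kappa=Z_\kappa-N_\kappa\mu$. We call the records *balanced* if every entry of every $Y_\kappa$ has absolute value at most $\theta$. The policy follows Figure 2 until balance is first lost, and acts arbitrarily afterwards.

> **ALGORITHM:** SELECT-CONSTRAINT
>
> (1) Let $\kappa$ be the first configuration with the largest $N_\kappa$, and let $z=Z_\kappa/N_\kappa$.
>
> (2) Let $C=R(v_1,\dots,v_k)$ be the first constraint of $J$ violated by $h\circ\kappa$.
>
> (3) Draw $r$ with probability $z(C,r)$.
>
> (4) For each $i$, take an active $x_i\in G(v_i,r_i)$ in state $\kappa(v_i)$. Select $R(x_1,\dots,x_k)$.
>
> (5) After the repair, obtain $\kappa'$ from $\kappa$ by giving each $v_i$ the new state of $x_i$.
>
> (6) Set $\eta=\mu^{C,r}-\sum_{r'}z(C,r')\,\mu^{C,r'}$.
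>
> (7) Transfer 1 from $N_\kappa$ to $N_{\kappa'}$, and transfer $z+\eta$ from $Z_\kappa$ to $Z_{\kappa'}$.
>
> **END ALGORITHM**

*Figure 2: One round of the selection policy.*

**Lemma 8:** If the records are balanced, then a round can be carried out, it selects a violated constraint of $I_n$, and it preserves (3).

**Proof:** The constraint in step (2) exists because $J$ is unsatisfiable. Since $N_\kappa\ge N/Q$, every entry of $z$ is at least $\delta-\theta Q/N>0$. So $z(C,\cdot)$ is a probability distribution.

By (3), the number of candidates for $x_i$ in step (4) is at least

$$\delta N/Q-Q\theta=\delta N/(2Q)>0.$$

The selected constraint belongs to $I_n$. It is violated because its variables have the values $h(\kappa(v_i))$.

The vector $\xi=z+\eta$ is consistent of mass 1, and $\xi(C,\cdot)$ is the indicator of $r$. So $\xi(v_i,\cdot)$ is the indicator of $r_i$, and the transfer records exactly the change of state of $x_i$. For a variable $v$ outside $C$, we have $\kappa'(v)=\kappa(v)$, and neither side of (3) changes.

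**Lemma 9:** The probability that balance is lost within $T$ rounds is at most $2uQT\exp(-\theta^2/(4N))$.

**Proof:** Index the rounds by $t=0,1,\dots$, and let $M_t$ be the value of $N_{\kappa_t}$ at the start of round $t$. By (2), $M_t\ge2$.

The configuration $\kappa_t$ is determined by the counts $N_\kappa$. The distribution of $\kappa'_t$ depends only on $\kappa_t$, and not on $r$, because the walk sees only a relation and a tuple of states. We can therefore generate the whole sequence $(\kappa_t,\kappa'_t)$ in advance from the coins of the walk, independently of the coins used in step (3). Condition on this sequence.

After balance is first lost, continue the records formally with $\eta_t=0$. Each entry of $\eta_t$ is then a martingale difference with absolute value at most 1. Fix one coordinate, and suppress it from the notation. Round $t$ transfers the amount

$$Y_{\kappa_t}(t)/M_t+\eta_t$$

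from $Y_{\kappa_t}$ to $Y_{\kappa'_t}$.

Fix a time $t^*\le T$ and a configuration $\kappa^*$. We define real functions $f_t$ on configurations backwards in time. Let $f_{t^*}$ be the indicator of $\kappa^*$. For $t<t^*$, put

$$\alpha_t=f_{t+1}(\kappa_t),\qquad\beta_t=f_{t+1}(\kappa'_t)-\alpha_t,\qquad f_t(\kappa_t)=\alpha_t+\beta_t/M_t,$$

and let $f_t$ agree with $f_{t+1}$ elsewhere. These numbers depend only on the sequence on which we conditioned. By construction,

$$\sum_\kappa f_{t+1}(\kappa)Y_\kappa(t+1)=\sum_\kappa f_t(\kappa)Y_\kappa(t)+\beta_t\eta_t.$$

Since all $Y_\kappa(0)$ are zero, we obtain

$$Y_{\kappa^*}(t^*)=\sum_{t<t^*}\beta_t\eta_t.\tag{4}$$

To bound the coefficients, let $E_t=\sum_\kappa N_\kappa(t)f_t(\kappa)^2$. Then

$$E_{t+1}-E_t=(\alpha_t+\beta_t)^2-\alpha_t^2-M_t\big[(\alpha_t+\beta_t/M_t)^2-\alpha_t^2\big]=\beta_t^2\,(1-1/M_t).$$

As $M_t\ge2$, $E_0\ge0$ and $E_{t^*}\le N$, this gives $\sum_t\beta_t^2\le2N$, however large $t^*$ is.

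By Azuma's inequality, the sum (4) exceeds $\theta$ in absolute value with probability at most $2\exp(-\theta^2/(4N))$. A union bound over the times, configurations and coordinates finishes the proof.

**Lemma 10:** Let $\gamma=\delta^2/(512\,d|V|)$ and $y=n/K^b$. If $n_0$ is large enough, then under this policy the walk solves $I_n$ within $e^{\gamma y}$ repairs with probability at most $e^{-2\gamma y}$.

**Proof:** By Lemma 8, a violated constraint exists for as long as the records stay balanced. So the walk can succeed only if the initial sampling fails or balance is lost. By (2),

$$\frac{m}{8K}\ge4\gamma y\qquad\text{and}\qquad\frac{\theta^2}{4N}=\frac{\delta^2N}{16Q^4}\ge4\gamma y.$$

By Lemma 9, the probability of success within $T\le e^{\gamma y}$ repairs is therefore at most

$$\big(d|V|+2uK^{|V|}\big)\,e^{\gamma y}\,e^{-4\gamma y}.$$

Since $y\ge n_0K$, the first factor is at most $e^{\gamma y}$ when $n_0$ is a sufficiently large constant.

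This proves Theorem 1(b). Restarts do not help: the policy can begin again with each run, and $e^{\gamma y}$ runs of this length succeed with total probability at most $e^{-\gamma y}$. The bound also remains superpolynomial when $K$ grows as a sufficiently small power of $n$.

## Applications to Binary Networks and DTPs

In two familiar settings, every language that is not NP-complete has bounded width. In both, the walk therefore solves every tractable case, unless P = NP.

**Corollary 1:** Suppose that $\Gamma$ consists of unary and binary relations, and contains all unary relations on $D$. Then either its CSP is NP-complete, or the conclusion of Theorem 1(a) holds.

**Proof:** Such a language is NP-complete or has bounded width (see (Kazda 2016)).

The second setting is that of DTPs over a fixed integer horizon.

**Corollary 2:** Let $D=\{0,1,\dots,d-1\}$. Suppose that $\Gamma$ contains the precedence constraint $x\le y$ and all the constraints $x=a$, together with any other relations, such as arbitrary disjunctions of simple temporal constraints. Then either its CSP is NP-complete, or the conclusion of Theorem 1(a) holds.

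**Proof:** Suppose that $\Gamma$ does not have bounded width. Since it contains the constants, there is a set $B\subseteq D$ and a map $\varphi$ from $B$ onto a nontrivial abelian group such that both $B$ and

$$P=\{(x,y,z,w)\in B^4:\varphi(x)-\varphi(y)+\varphi(z)=\varphi(w)\}$$

are definable from $\Gamma$ by conjunction and existential quantification (see (Valeriote 2009) and (Barto and Kozik 2014)).

Choose consecutive elements $a<a'$ of $B$ with $\varphi(a)\ne\varphi(a')$. The set $\{a,a'\}$ is definable in the same way, by $x\in B$ and $a\le x\le a'$. Rename its elements 0 and 1.

On this set, $P$ contains $1100$, $1001$ and $0000$, but neither $1000$ nor $1101$. So it is not closed under minimum, maximum or majority. The relation $\le$ is not affine, and both constants are available. The CSP is NP-complete by (Schaefer 1978).

The constants in these results grow quickly with $d$. For restricted DTPs whose horizon is part of the input, the algorithms of (Kumar 2005) and (Comin and Rizzi 2018) remain the appropriate ones.

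## Conclusions and Future Work

For finite languages over finite domains, repair walks with constant memory per variable succeed under every selection policy in polynomial time exactly when local consistency decides the language. The replacement of path-consistency by a walk, observed by Kumar for CRC constraints, is thus an instance of a general equivalence.

Our walk uses auxiliary bits, a prescribed initial state, and a deletion probability tuned to $n$. We do not know which languages remain solvable when one of these is withheld. Our lower bound uses an adversarial policy, and does not settle the case in which the violated constraint is chosen uniformly at random. We also leave open whether the bound of $O(n^3)$ repairs can be lowered to the $O(n^2)$ known for 2-SAT.
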